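# Breaking the Square-root Barrier for Large-scale L2-loss Linear Support Vector Machines with More Instances than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear support vector machines (SVM) are often trained on data with many more instances ($l$) than features ($n$). The best bounds for coordinate descent and variance reduction do not profit from this shape. They amount to $\sqrt\kappa$ passes over the data, where $\kappa$ is proportional to the penalty parameter. We give a primal method whose total running time is that of $\kappa^{1/3}+\sqrt{\kappa n/l}$ passes, up to logarithmic factors, for dense data and for sparse data with evenly spread nonzeros. The method converges linearly and applies to every smooth convex loss, with no lower bound on its curvature. It keeps about $n$ sampled instances and replaces the others by penalties that are usually zero. An inverted index finds the nonzero penalties from a randomly rounded weight vector.

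**Keywords:** linear support vector machines, primal methods, inverted index, sampling, acceleration

## 1. Introduction

A linear classifier for instances $x_1,\dots,x_l\in R^n$ with labels $y_j=\pm1$ is commonly obtained from

$$\min_w\ f(w)=\frac12w^Tw+C\sum_{j=1}^l\xi_j(x_j^Tw). \tag{1}$$

We assume that each $\xi_j$ is convex and has a $\gamma$-Lipschitz derivative. L2-SVM has $\xi_j(s)=\max(1-y_js,0)^2$ and $\gamma=2$. Logistic regression has $\gamma=1/4$. We measure the difficulty of (1) by

$$\kappa=\gamma CR^2,\qquad R=\max_j\|x_j\|,$$

and call $w$ $\varepsilon$-accurate when $f(w)-\min f\le\varepsilon$.

Chang et al. (2008) solve L2-SVM by primal coordinate descent. They store the data by features, so that changing one weight updates all margins at the cost of one column. They recommend the primal form over the dual form (Hsieh et al., 2008) when features are far fewer than instances.

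Later complexity results have not supported this advice. Accelerated dual and variance-reduced methods need about $\sqrt\kappa$ passes whatever the ratio $l/n$ is, and the bound for accelerated primal coordinate descent gets worse as the ratio grows. Least squares is an exception: Agarwal et al. (2020) save a factor $\sqrt{l/n}$ by leverage score sampling. Their extension to other losses needs a positive lower bound on the second derivative, and they leave more general losses for future work. The L2 loss has no such bound. An instance can have no influence at the current point and still determine the solution.

We show that $l\gg n$ gives a polynomial speedup for all smooth convex losses. Table 1 summarizes the comparison. The gain over accelerated dual methods is $\min(\kappa^{1/6},\sqrt{l/n})$. When $\kappa\ge(l/n)^3$, the bound equals the one for least squares.

| Method | Losses | Time, in passes |
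|---|---|---|
| Accelerated primal coordinate descent | smooth convex | $\sqrt{\kappa l/n}$ |
| Accelerated dual or variance-reduced methods | smooth convex | $\sqrt\kappa$ |
| Leverage score sampling | curvature within a constant ratio | $1+\sqrt{\kappa n/l}$ |
| This paper | smooth convex | $\kappa^{1/3}+\sqrt{\kappa n/l}$ |

Table 1: Bounds for $\kappa\ge1$ on balanced data (defined below) with instances of equal norm. Logarithmic factors are omitted.

Two ideas produce the improvement.

1. Instances outside a small sample stay in the objective as *guards*. A guard is zero until its margin has moved by a random amount. With guards, the sampling probabilities can be learned in polylogarithmically many rounds.
2. Deciding that a guard is zero needs only a rough margin. Rough margins are maintained by single-feature updates, at a cost proportional to the distance that $w$ travels. We arrange the acceleration to keep this distance small.

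Section 2 presents the method, and Section 3 shows how to carry out its steps quickly. Section 4 compares it with earlier work and credits the techniques that we borrow. Section 5 treats L1-SVM and the limitations. All proofs are collected in Appendix A.

**Notation** Let $N=\#\mathrm{nz}$ be the number of nonzero values in the data. Instance $j$ has $r_j$ of them, feature $i$ has $m_i$, and

$$r=\max_jr_j,\qquad \beta=\frac{n\sum_im_i^2}{N^2}\in[1,n].$$

Data are *balanced* if $\beta=O(1)$ and $r=O(N/l)$. Dense data are balanced. We assume $l\ge\max(n,2)$ and that no instance or feature is zero. Set $\Lambda=\log(l(2+\kappa))$. The symbol $\tilde O$ hides a fixed power of $\Lambda$, and "polynomial" means $e^{O(\Lambda)}$. Real arithmetic, rounding, drawing a uniform number, and evaluating $\xi_j$ or $\xi_j'$ take unit time.

## 2. Solving Linear SVM via Guarded Sampling

Our main result covers arbitrary sparsity patterns.

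**Theorem 1** *There is a randomized algorithm that, from any $w^0$, returns an $\varepsilon$-accurate solution of (1) with probability one, in expected time*

$$\tilde O\left(\Big(N+N(\beta\kappa)^{1/3}+\sqrt{Nrn\kappa}\Big)\log\Big(2+\frac{f(w^0)-\min f}{\varepsilon}\Big)\right).$$

Appendix A.1 gives the proof. To describe the algorithm, divide $f$ by $\kappa$ and the instances by $R$. The problem takes the form

$$f(w)=\frac\mu2\|w-b\|^2+\sum_{j=1}^l\phi_j(x_j^Tw), \tag{2}$$

where $\|x_j\|\le1$, each $\phi_j$ is convex with a 1-Lipschitz derivative, $\mu=1/\kappa$, and $b=0$. Recursive calls use larger $\mu$ and other $b$. For $\mu<1$, our target cost is

$$W(\mu)=N(\beta/\mu)^{1/3}+\sqrt{Nrn/\mu}.$$

### 2.1 Outer Iterations

For a reference point $u$, let

$$\Gamma=\frac{\|\nabla f(u)\|^2}{2\mu}.$$

Sampling will find a point whose error is a small fraction of $\Gamma$. This is useful only if $\Gamma$ is not much larger than the current error. Algorithm 1 obtains such a $u$ by first solving a more strongly regularized problem. Its parameters are

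$$q=2\lceil2\log_2(1+l\kappa)\rceil,\qquad B=(2q)^3.$$

---

**Algorithm 1** Halve$(f,w)$, for $f$ of the form (2)

1. If $\mu\ge1$, run two stages of the stochastic variance-reduced gradient method (SVRG, Lemma 7) from $w$. Return the better of the result and $w$.
2. Let $h=f+\frac{(B-1)\mu}2\|\cdot-w\|^2$ and $u=w$. While $\|\nabla h(u)\|^2>\frac{\mu}{l+\mu}\|\nabla f(w)\|^2$, set $u\leftarrow\text{Halve}(h,u)$.
3. Return the output of Algorithm 2 for $f$ and $u$.

---

Up to a constant, $h$ has the form (2) with parameter $B\mu$. The last step has the following guarantee, proved in Appendix A.2.

**Theorem 2** *Let $1/\kappa\le\mu<1$. Algorithm 2 takes $\tilde O(W(\mu))$ time and returns $\hat w$ with $f(\hat w)\le f(u)$. With probability at least $1/2$,*

$$f(\hat w)-\min f\le\frac{\Gamma}{4B}.$$

### 2.2 The Sampled Model

Assume $\Gamma>0$, since otherwise $u$ is optimal and we return it. Put $a=u-\nabla f(u)/\mu$ and

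$$D_j(w)=\phi_j(x_j^Tw)-\phi_j(x_j^Tu)-\phi_j'(x_j^Tu)\,x_j^T(w-u).$$

Then $f(w)=f(u)-\Gamma+G(w)$, where

$$G(w)=\frac\mu2\|w-a\|^2+\sum_jD_j(w).$$

Every term of $G$ is nonnegative, and $G(u)=\Gamma$. For a sufficiently large absolute constant $c_0$, set

$$\sigma=\frac1{480B},\quad t=c_0n\Lambda,\quad\theta=\frac{\sigma^2\Gamma}{t},\quad S=\left\lceil\frac{4(1+\log l)\lceil\log_2l\rceil}{\sigma}\right\rceil.$$

Thus $S=\tilde O(1)$ and $\Gamma/\theta=\tilde O(n)$. Define the convex nondecreasing function

$$H(s)=\begin{cases}0&s\le1,\\2(s-1)^2&1\le s\le2,\\4s-6&s\ge2.\end{cases}$$

It satisfies $H(s)\le4s$ for $s\ge0$, and $H(s)\ge s$ for $s\ge2$.

Given probabilities $p_j\in[1/l,1]$, draw independent uniform numbers $U_j\in(0,1]$. Instance $j$ is *sampled* if $U_j\le p_j$, and is a *guard* otherwise. The model of $G$ is

$$F(w)=\frac\mu2\|w-a\|^2+\sum_jZ_j(w),\qquad
Z_j(w)=\begin{cases}D_j(w)/p_j&j\text{ sampled},\\[2pt]
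\theta H\big(D_j(w)/(\theta U_j)\big)&j\text{ a guard}.\end{cases} \tag{3}$$

It is nonnegative and $\mu$-strongly convex, and $F(u)=\Gamma$. Without the guards it would be an unbiased estimate of $G$.

---

**Algorithm 2** Refining $u$ by guarded sampling

1. Set $p_j=1/l$ for all $j$.
2. For $s=1,\dots,S$:

   (a) Draw a fresh model $F_s$ by (3).

   (b) By the method of Section 3, find $w_s$ with $F_s(w_s)-\min F_s\le\mu\theta/(8l)$.

   (c) In one pass, compute $f(w_s)$ and all $D_j(w_s)$. If $D_j(w_s)>\theta p_j/4$, set $p_j\leftarrow\min(2p_j,1)$.
3. Return the best of $u,w_1,\dots,w_S$.

If the time limit $\tilde O(W(\mu))$ fixed in Appendix A.2 is reached, stop and return $u$.

---

The guards prevent the model from seriously underestimating $G$, yet few of them are close to being nonzero at any good point. To state this, let

$$\tilde m_i=\sum_{j\text{ a guard}:\ x_{ji}\ne0}U_j^{-1/2}.$$

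**Lemma 3** *For fixed $p$, the following hold together with probability at least $1-1/(8S)$.*

*(a) If $F(w)\le2\Gamma$, then $G(w)\le F(w)+12\sigma\Gamma$.*

*(b) For every $w$, at most $65(F(w)+\Gamma)/\theta$ guards satisfy $D_j(w)\ge\theta U_j/9$.*

*(c) At most $32S\sum_jp_j$ instances are sampled, and*

$$\sum_j\frac{r_j}{\max(U_j,p_j)}\le32S(1+\log l)N,\qquad\sum_i\tilde m_i^2\le32S(\log l)\sum_im_i^2.$$

We call such a draw *regular*. The guards may also make the model overestimate $G$. Step 2(c) removes this bias on average.

**Lemma 4** *Suppose that Algorithm 2 has no time limit and that Step 2(b) always meets its accuracy. Then*

$$\frac1S\sum_{s=1}^S\mathbb E\min F_s\le\min G+\sigma\Gamma.$$

Appendices A.3 and A.4 prove the two lemmas.

## 3. Implementation Issues

The model still has $l$ terms, so a direct evaluation of its gradient costs a pass. We first make the evaluation cheaper, and then choose iterates that benefit from it. The cost bounds of this section assume a regular draw and

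$$\sum_jp_j\le1+8S\Gamma/\theta=\tilde O(n). \tag{4}$$

We write $N_0=\min(N,rn)$, so that $n\le N_0\le N$.

### 3.1 Data Representation and Gradient Evaluation

Put guard $j$ in group $d$ if $4^{-d-1}<U_j\le4^{-d}$. There are $O(\log l)$ groups. We keep all data in the row format, and each group also in the column format.

Let $\delta^2=\theta/(c_1\Lambda)$ for a sufficiently large absolute constant $c_1$, and let $\delta_d=2^{-d}\delta$. Draw independent uniform offsets $V_i\in[0,1)$ once per model. Group $d$ sees the rounded vector

$$[w]^d_i=\delta_d\lfloor w_i/\delta_d+V_i\rfloor.$$

For each guard $j$ of group $d$, we store $x_j^T[w]^d$. When $w$ moves, we find the rounded components that change and update the stored margins along those columns. This is the update (17) of Chang et al. (2008), applied to the rounded vector. We also maintain a linked list of the guards with

$$D_j([w]^d)\ge\tfrac49\theta U_j.$$

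A *query* at $w$ performs these updates. It then adds the gradients at the unrounded $w$ of the quadratic term, the sampled terms, and the listed guards. The query is *accurate* if every guard satisfies

$$|x_j^T([w]^d-w)|\le\tfrac13\sqrt{\theta U_j}. \tag{5}$$

**Lemma 5** *Let consecutive query points $w,w'$ be independent of the offsets. The query at $w'$ is inaccurate with probability at most $2le^{-c_1\Lambda/18}$. If accurate, it returns exactly $\nabla F(w')$. Its expected cost, counted on the event that it is accurate, is*

$$\tilde O\left(\min\left\{N,\ N_0\Big(1+\frac{F(w')}\Gamma\Big)+N\sqrt{\frac\beta\Gamma}\,\|w'-w\|\right\}\right). \tag{6}$$

See Appendix A.5 for the proof.

### 3.2 Minimizing the Model along a Short Path

By (6), one long move costs at most a pass, while short moves are charged by their length. We therefore nest two copies of the accelerated proximal point method. The outer copy makes a few long extrapolations. The inner copy corrects each of them with many short moves. Set

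$$K=\big\lceil(\beta/\mu)^{1/3}\big\rceil,\quad\lambda_1=\mu K^2,\quad J=\Big\lceil\sqrt{N/(N_0\lambda_1)}\Big\rceil,\quad\lambda_2=\lambda_1J^2,$$

and $M=21l^2+\lambda_1+\lambda_2$. Every function minimized below has an $M$-Lipschitz gradient, and $M/\mu$ is polynomial.

---

**Algorithm 3** Run$(h,\lambda,k_0,k_1,w)$

1. If $\nabla h(w)=0$, return $w$. Otherwise set $w^{k_0}=z^{k_0}=w$ and $\varepsilon_0=\lambda\|\nabla h(w)\|/(2k_1^2M)$.
2. For $k=k_0,\dots,k_1-1$:

   (a) Set $\tau_k=2/(k+2)$ and $v^k=(1-\tau_k)w^k+\tau_kz^k$.

   (b) Find $w^{k+1}$ at which the gradient of $h+\frac\lambda2\|\cdot-v^k\|^2$ has norm at most $\varepsilon_0$.

   (c) Set $z^{k+1}=z^k+(w^{k+1}-v^k)/\tau_k$.
3. Return $w^{k_1}$.

---

The model is minimized on three levels.

- **Outer runs.** Starting from $u$, repeat $w\leftarrow\text{Run}(F,\lambda_1,K,6K,w)$ a total of $\lceil\log_2(8l\Gamma/(\mu\theta))\rceil$ times.
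- **Inner runs.** For an outer sub-problem $h=F+\frac{\lambda_1}2\|\cdot-v\|^2$, start from $v$. Repeat $w\leftarrow\text{Run}(h,\lambda_2,0,7J,w)$ until the outer tolerance is met.
- **SVRG stages.** For the $k$th sub-problem of an inner run, start from $w^k$. Repeat SVRG stages until the inner tolerance is met.

All full gradients are obtained by queries.

**Theorem 6** *Suppose that all queries return exact gradients and are charged according to (6). Then the procedure finds $w$ with $F(w)-\min F\le\mu\theta/(8l)$ at expected total cost $\tilde O(W(\mu))$.*

Appendix A.6 contains the proof. It shows that an outer run spends about $K$ passes on extrapolations and $\sqrt{\beta/(\mu K)}$ passes on margin updates for short moves. Equating the two gives the exponent $1/3$.

## 4. Related Methods

### 4.1 Coordinate Descent and Variance Reduction

The bound $\tilde O(N(1+\sqrt\kappa))$ per constant-factor error reduction is attained by accelerated dual, primal-dual and variance-reduced methods (Lin et al., 2015; Shalev-Shwartz and Zhang, 2016; Zhang and Xiao, 2017; Allen-Zhu, 2018). Alacaoglu et al. (2022) compare such bounds for sparse data. The first row of Table 1 follows from Allen-Zhu et al. (2016).

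Woodworth and Srebro (2016) prove that the square root is optimal for finite sums accessed through component oracles. Their construction has far more variables than terms, so it does not conflict with Theorem 1.

### 4.2 Sampling and Second-order Methods

The closest result is that of Agarwal et al. (2020). For regularized least squares it gives $\tilde O(rl+r\sqrt{nl\kappa})$. For losses with $1/Q\le\xi_j''\le Q$, their bound contains the factors $Q^3$ and $Q^5$. The last term in Theorem 1 is at most $r\sqrt{nl\kappa}$ and involves no $Q$. Dereziński and Sidford (2025) obtain finer spectral bounds for dense least squares.

Newton methods for generalized self-concordant losses (Marteau-Ferey et al., 2019) and the Newton implementation of ball acceleration (Carmon et al., 2020) need a stable Hessian. The Hessian of L2-SVM jumps. Karmarkar et al. (2026) solve matrix games, including hard-margin SVM, with about $\varepsilon^{-2/3}$ matrix-vector products. That bound concerns a different objective and counts products, whereas ours counts all operations.

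General interior point methods (Lee et al., 2019; van den Brand et al., 2020) depend only logarithmically on conditioning, but their bounds are at least quadratic in $n$. For balanced data with $r=O(1)$, $l=n^{1.1}$ and $\kappa=n^{0.3}$, accelerated dual methods take $\tilde O(n^{1.25})$ time and ours takes $\tilde O(n^{1.2})$. Two-sparse finite sums are studied separately in a recent preprint (arXiv:2612.06765), and we claim no improvement for $r\le2$.

### 4.3 Origins of the Techniques

Doubling the weights of violated constraints is due to Clarkson (1995). Assadi (2024) uses it to approximate matchings in few rounds. The independence argument in Lemma 4 follows the idea of the sampling lemma of Gärtner and Welzl (2001). Division by a uniform number comes from priority sampling (Duffield et al., 2007).

Algorithm 1 is related to proximal point reductions (Frostig et al., 2015) and to the regularization chains of Agarwal et al. (2020) and Dereziński and Sidford (2025). Algorithm 3 is a form of the method of Güler (1992). Bounds on its squared steps are central to Monteiro and Svaiter (2013), and the balance that yields our exponent resembles the one in Carmon et al. (2020). Maintaining approximate slacks and checking candidates exactly is used by van den Brand et al. (2020).

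To our knowledge, the model (3), its evaluation through rounded weights, and the resulting running time are new.

## 5. Discussion and Conclusions

### 5.1 L1-SVM

The hinge loss has a convex lower approximation with error at most $\varepsilon/2$ and a $(1/\varepsilon)$-Lipschitz derivative, namely its Moreau envelope. Apply Theorem 1 to this approximation with accuracy $Cl\varepsilon/2$. On balanced data, we obtain an $\varepsilon$-accurate solution for the averaged L1-SVM objective $f/(Cl)$ in the time of

$$1+\Big(\frac{CR^2}\varepsilon\Big)^{1/3}+\sqrt{\frac nl\cdot\frac{CR^2}\varepsilon}$$

passes, up to logarithmic factors. Accelerated dual methods give $1+\sqrt{CR^2/\varepsilon}$.

### 5.2 Limitations

The hidden power of $\Lambda$ is large, and we have not implemented the method. The gain disappears when $\beta\ge\sqrt\kappa$, as can happen for documents with very frequent words. We also prove no lower bound. For $\kappa<(l/n)^3$, it remains open whether general losses admit the full least squares bound.

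### 5.3 Conclusions

On balanced data with many more instances than features, the accelerated rate $\sqrt\kappa$ is not the cost of training a linear classifier. A primal method is polynomially faster for every smooth convex loss. The small dimension limits how many instances matter at one time, and access by features lets us find those instances without a full pass.

## Appendix A. Proofs

We begin with some properties of the model. A nonnegative function $g$ with an $L$-Lipschitz gradient satisfies $\|\nabla g\|^2\le2Lg$, so $\sqrt g$ is $\sqrt{L/2}$-Lipschitz. Viewing $D_j$ as a function of the margin gives

$$\big|\sqrt{D_j(w)}-\sqrt{D_j(w')}\big|\le|x_j^T(w-w')|\le\|w-w'\|. \tag{7}$$

Each $Z_j$ is a convex function of the margin. For a guard, its second derivative is almost everywhere

$$\frac{H'D_j''}{U_j}+\frac{H''(D_j')^2}{\theta U_j^2}\le\frac4{U_j}+\frac{16}{U_j}.$$

Here we used $H',H''\le4$, $(D_j')^2\le2D_j$, and $H''=0$ when $D_j>2\theta U_j$. Hence the derivative of every $Z_j$ has Lipschitz constant

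$$L_j=20/\max(U_j,p_j)\le20l. \tag{8}$$

For $\mu<1$, both $F$ and $G$ therefore have $21l^2$-Lipschitz gradients.

**Lemma 7** *Let $g(w)=\frac\lambda2\|w-c\|^2+\sum_j\psi_j(x_j^Tw)$, where $\psi_j$ is convex with an $L_j$-Lipschitz derivative. Given $w$ and $\nabla g(w)$, one SVRG stage returns $w'$ with*

$$\mathbb E\,g(w')-\min g\le\tfrac12(g(w)-\min g)$$

*in expected time $O(n+\sum_jL_jr_j/\lambda)$, after a one-time $O(l)$ setup for sampling.*

**Proof** Let $L=\sum_jL_j$. Xiao and Zhang (2014) prove that a proximal SVRG stage with probabilities $L_j/L$, step size $\eta<1/(4L)$ and $T$ steps, returning the average iterate, multiplies the expected error by at most

$$\frac1{\lambda\eta(1-4L\eta)T}+\frac{4L\eta(T+1)}{(1-4L\eta)T}.$$

For $\eta=1/(20L)$ and $T=\lceil125L/\lambda\rceil+5$, this is at most $1/2$.

Take the quadratic as the proximal term. The $k$th iterate has the form $c'+(1+\eta\lambda)^{-k}s_k$, where $c'$ is fixed and $s_k-s_{k-1}$ is a multiple of the chosen $x_j$. The contribution of this increment to the average is a geometric sum. A step thus costs $O(r_j)$, and the remaining work is $O(n)$. ■

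**Lemma 8** *In Algorithm 3, let $h$ be convex with an $M$-Lipschitz gradient and minimizer $\bar w$. Put $\Delta_k=h(w^k)-h(\bar w)$ and $\rho=\|w^{k_0}-\bar w\|$. For $k_0<k\le k_1$,*

$$\frac{(k+1)^2}{2\lambda}\Delta_k+\|z^k-\bar w\|^2+\sum_{i=k_0}^{k-1}\|z^{i+1}-z^i\|^2\le\frac{k_0(k_0+2)}\lambda\Delta_{k_0}+3\rho^2. \tag{9}$$

**Proof** We have $w^{k+1}=(1-\tau_k)w^k+\tau_kz^{k+1}$, so convexity gives

$$\Delta_{k+1}-(1-\tau_k)\Delta_k\le\tau_k\nabla h(w^{k+1})^T(z^{k+1}-\bar w).$$

The gradient is within $\varepsilon_0$ of $\lambda\tau_k(z^k-z^{k+1})$. Multiplying by $2/(\lambda\tau_k^2)$ yields

$$\begin{aligned}\frac{(k+2)^2}{2\lambda}\Delta_{k+1}-\frac{k(k+2)}{2\lambda}\Delta_k\le{}&\|z^k-\bar w\|^2-\|z^{k+1}-\bar w\|^2-\|z^{k+1}-z^k\|^2\\&+\frac{(k+2)\varepsilon_0}\lambda\|z^{k+1}-\bar w\|.\end{aligned}$$

Let $Y=\max_k\|z^k-\bar w\|$ and $A=k_0(k_0+2)\Delta_{k_0}/(2\lambda)$. Sum these inequalities, using $k(k+2)\le(k+1)^2$, $\sum_{k<k_1}(k+2)\le2k_1^2$ and $\varepsilon_0/\lambda\le\rho/(2k_1^2)$. The left side of (9) is then at most

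$$A+\rho^2+\rho Y\le A+\tfrac32\rho^2+\tfrac12Y^2.$$

In particular $Y^2\le2A+3\rho^2$. Substituting this bound proves (9). ■

### A.1 Proof of Theorem 1

We use Theorem 2 and induction on the recursion depth. The claim is that Halve never increases the objective and halves the error with probability at least $1/2$. For $\mu\ge1$, this follows from Lemma 7 and Markov's inequality, at expected cost $O(N)$.

Let $\mu<1$ and $\Delta=f(w)-\min f$. In Step 2,

$$h(w)-\min h\le\frac{\|\nabla f(w)\|^2}{2B\mu},\qquad\|\nabla h(u)\|^2\le2(l+B\mu)(h(u)-\min h).$$

The loop therefore ends once the error in $h$ has fallen by the factor $(1+l\kappa)^2$. By induction, it makes at most $q$ calls in expectation.

At exit, $\|\nabla h(u)\|^2\le2\mu\Delta$, because $\|\nabla f(w)\|^2\le2(l+\mu)\Delta$. Moreover $h(u)\le h(w)$, which implies $f(u)\le f(w)$ and $\frac{(B-1)\mu}2\|u-w\|^2\le\Delta$. Hence

$$\|\nabla f(u)\|\le(1+\sqrt{B-1})\sqrt{2\mu\Delta},\qquad\text{so}\qquad\Gamma\le2B\Delta.$$

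Theorem 2 now gives error at most $\Delta/2$ with probability at least $1/2$, proving the claim.

The expected number of calls at depth $d$ is at most $q^d$. Also

$$q^dW(B^d\mu)\le(qB^{-1/3})^dW(\mu)=2^{-d}W(\mu).$$

For $\kappa>1$, all calls with parameter below one thus cost $\tilde O(W(1/\kappa))$ in expectation. The last depth $d$ satisfies $B^{d-1}<\kappa$, so its calls cost $O(q^dN)=O(q\kappa^{1/3}N)$.

Finally, repeat Halve until $\frac12\|\nabla f(w)\|^2\le\varepsilon$ in the scaling of (1). This test certifies $\varepsilon$-accuracy, and it holds once the error is at most $\varepsilon/(1+l\kappa)$. Each halving takes at most two calls in expectation, which gives the stated time. ■

### A.2 Proof of Theorem 2

Consider the *ideal execution*, which has exact gradients and no time limit. Its query points are independent of the offsets. Step 2(b) always meets its accuracy, because the convergence part of Appendix A.6 uses neither regularity nor (4).

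**Accuracy.** We have $F_s(w_s)\le\min F_s+\sigma\Gamma\le2\Gamma$. On a regular draw, Lemma 3(a) gives

$$G(w_s)\le\min F_s+13\sigma\Gamma\le2\Gamma. \tag{10}$$

The output always satisfies $G(\hat w)\le\Gamma$, and a draw is irregular with probability at most $1/(8S)\le\sigma$. Averaging over $s$ and using Lemma 4,

$$\mathbb E\,G(\hat w)-\min G\le15\sigma\Gamma.$$

By Markov's inequality, the error exceeds $\Gamma/(4B)$ with probability at most $60B\sigma=1/8$.

**Time.** Step 2(c) increases $\sum_jp_j$ by at most $4G(w_s)/\theta$. By (10), condition (4) holds as long as all draws have been regular. Some draw is irregular with probability at most $1/8$.

Run the data structure of Section 3.1 alongside the ideal execution, and charge for its accurate queries and for all work outside queries. By Lemma 5 and Theorem 6, the expected charge before the first irregular draw is $\tilde O(W(\mu))$. This includes $\tilde O(N)$ per round for setup and Step 2(c). Let the time limit $T_{\max}$ be eight times this bound. The charge exceeds it with probability at most $1/8$.

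**Rounding.** We have $T_{\max}\le\sqrt{c_1}\,e^{O(\Lambda)}$. For large $c_1$, Lemma 5 and a union bound show that the first $T_{\max}$ ideal queries are all accurate, except with probability $1/8$.

Outside these four events, the actual execution coincides with the ideal one, finishes in time, and has the required error. The inequality $f(\hat w)\le f(u)$ holds in every case, since $f$ is evaluated exactly. ■

### A.3 Proof of Lemma 3

Fix $w$ and omit it from the notation. We first show that

$$\mathbb E\exp\Big(\frac\sigma\theta\big((1-\sigma)D_j-Z_j\big)\Big)\le1. \tag{11}$$

If $D_j\ge2\theta$, then $Z_j\ge D_j$ for every $U_j$, and (11) holds. Otherwise let $Y_j=\min(Z_j,2\theta)$. We claim that $\mathbb EY_j\ge D_j$.

- If $D_j\le2\theta p_j$, then $Y_j=D_j/p_j$ on an event of probability $p_j$.
- If $2\theta p_j<D_j<2\theta$, then $Y_j=2\theta$ whenever $U_j\le D_j/(2\theta)$.

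Now $e^{-s}\le1-s+s^2/2$ for $s\ge0$, and $Y_j^2\le2\theta Y_j$. Therefore

$$\mathbb Ee^{-\sigma Z_j/\theta}\le1-\frac{\sigma(1-\sigma)}\theta\mathbb EY_j\le e^{-\sigma(1-\sigma)D_j/\theta},$$

which is (11). By independence and Markov's inequality, except with probability $e^{-t}$,

$$(1-\sigma)G(w)\le F(w)+\theta t/\sigma=F(w)+\sigma\Gamma. \tag{12}$$

Let $Q(w)$ count the indices with $U_j\le16D_j(w)/\theta$. It is a sum of independent indicators, so $\mathbb Ee^{Q(w)}\le e^{32G(w)/\theta}$. Except with probability $e^{-t}$,

$$Q(w)\le32G(w)/\theta+t. \tag{13}$$

Consider the ball $\mathcal B=\{w:\frac\mu2\|w-a\|^2\le l\Gamma\}$ and let $\zeta=\sigma\sqrt\theta/(12l)$. The ball has a $\zeta$-net with at most

$$\big(1+24l\sqrt{2lt/\mu}\,/\sigma^2\big)^n=e^{O(n(\Lambda+\log c_0))}$$

points. For large $c_0$, this is at most $e^{t/2}$, and $2e^{-t/2}\le1/(32S)$. So (12) and (13) hold on the whole net, except with probability $1/(32S)$. Assume that they do.

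Let $w\in\mathcal B$, and let $w'$ be a net point within distance $\zeta$. Both $\sqrt F$ and $\sqrt G$ are $4l$-Lipschitz, so each differs by at most $\sigma\sqrt\Gamma$ between the two points. Since $\sigma\le1/10$,

$$F(w')\le(1+\sigma)F(w)+1.1\sigma\Gamma,\qquad G(w)\le(1+\sigma)G(w')+1.1\sigma\Gamma.$$

Together with (12) at $w'$, these give

$$G(w')\le2(F(w)+\Gamma),\qquad G(w)\le F(w)+4\sigma(F(w)+\Gamma).$$

Every $w$ with $F(w)\le2\Gamma$ lies in $\mathcal B$, so (a) follows.

A guard has $U_j>1/l$, so $\zeta\le\frac1{12}\sqrt{\theta U_j}$. By (7), $D_j(w)\ge\theta U_j/9$ implies $D_j(w')\ge\theta U_j/16$. The count in (b) is thus at most

$$Q(w')\le64(F(w)+\Gamma)/\theta+t\le65(F(w)+\Gamma)/\theta.$$

Outside $\mathcal B$ we have $F(w)/\theta\ge l$, and (b) is trivial.

For (c), the expected sample size is $\sum_jp_j$, and $\mathbb E[1/\max(U_j,p_j)]=1+\log(1/p_j)$. By the Cauchy–Schwarz inequality, $\mathbb E\tilde m_i^2\le m_i^2\log l$. Each of the three bounds fails with probability at most $1/(32S)$ by Markov's inequality. ■

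### A.4 Proof of Lemma 4

Let $w^*$ minimize $G$. Condition on the rounds before $s$, let $w^\circ$ minimize $F_s$, and define

$$A_s=\{j:\ p_j<1,\ D_j(w^\circ)>\theta p_j\}.$$

A guard outside $A_s$ has $D_j(w^\circ)\le\theta p_j<\theta U_j$, so it vanishes near $w^\circ$. After all such guards are deleted, $w^\circ$ remains a local minimizer, and hence a global one, with the same value. Comparing with $w^*$ and using $H(s)\le4s$,

$$\min F_s\le\frac\mu2\|w^*-a\|^2+\sum_{j:\,U_j\le p_j}\frac{D_j(w^*)}{p_j}+4\sum_{j\in A_s:\,U_j>p_j}\frac{D_j(w^*)}{U_j}. \tag{14}$$

The first two terms together have expectation $G(w^*)$.

For the last term, fix $j$ with $p_j<1$, and let $w^{-j}$ minimize $F_s-Z_j$. This point does not depend on $U_j$. On the event $U_j>p_j$,

$$j\notin A_s\iff D_j(w^{-j})\le\theta p_j.$$

Indeed, either condition makes $Z_j$ vanish near the corresponding minimizer, which forces $w^\circ=w^{-j}$. Let $\pi_j$ be the probability that $D_j(w^{-j})>\theta p_j$. Then $\Pr(j\in A_s)\ge(1-p_j)\pi_j$, and

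$$\mathbb E\,\frac{\mathbf 1[j\in A_s,\ U_j>p_j]}{U_j}=\pi_j\log\frac1{p_j}\le(1+\log l)\Pr(j\in A_s).$$

The last step uses $\log(1/p)/(1-p)\le1+\log(1/p)$. Taking full expectations in (14),

$$\mathbb E\min F_s\le G(w^*)+4(1+\log l)\sum_j\Pr(j\in A_s)D_j(w^*). \tag{15}$$

Step 2(b) and strong convexity give $\|w_s-w^\circ\|\le\frac12\sqrt{\theta/l}$. By (7), every $j\in A_s$ has $D_j(w_s)>\theta p_j/4$, so $p_j$ is doubled or reaches one. Each index therefore belongs to at most $\lceil\log_2l\rceil$ of the sets $A_s$. Sum (15) over $s$, and use $\sum_jD_j(w^*)\le\Gamma$ and the definition of $S$. ■

### A.5 Proof of Lemma 5

A guard $j$ of group $d$ satisfies $\delta\sqrt{U_j}\le\delta_d<2\delta\sqrt{U_j}$. The components of $[w']^d-w'$ are independent and have mean zero, and each lies in an interval of length $\delta_d$. As $\|x_j\|\le1$, Hoeffding's inequality bounds the probability that (5) fails for $j$ by

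$$2\exp\Big(-\frac{2\theta U_j}{9\delta_d^2}\Big)\le2e^{-c_1\Lambda/18}.$$

A union bound over the guards gives the first claim.

Suppose that the query is accurate. By (7), an unlisted guard has $D_j(w')<\theta U_j$ and hence zero gradient, so the answer is exact. A listed guard has $D_j(w')\ge\theta U_j/9$. By Lemma 3 and (4), the sampled and listed instances number $\tilde O(n(1+F(w')/\Gamma))$. Each costs $O(r)$, and together they cost at most $O(N)$.

Rounding costs $\tilde O(n)$. Component $i$ of group $d$ changes with probability at most $|w_i'-w_i|/\delta_d$. The expected number of margin updates is therefore at most

$$\frac1\delta\sum_i\tilde m_i|w_i'-w_i|\le\frac{\|\tilde m\|}\delta\|w'-w\|=\tilde O\Big(N\sqrt{\beta/\Gamma}\,\|w'-w\|\Big).$$

Here we used Lemma 3(c) and $1/\delta=\tilde O(\sqrt{n/\Gamma})$. There are never more than $N$ updates, and each takes constant time including list maintenance. Adding these costs gives (6). ■

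### A.6 Proof of Theorem 6

**Outer runs.** Consider a run with initial error $\Delta\le\Gamma$. Strong convexity gives $\rho^2\le2\Delta/\mu$, so the right side of (9) is at most $9\Delta/\mu$. Since $w^{k+1}-v^k=\tau_k(z^{k+1}-z^k)$ and $\tau_k\le2/K$,

$$\Delta_k\le\frac{18K^2}{(k+1)^2}\Delta,\qquad\sum_k\|w^{k+1}-v^k\|^2\le\frac{36\Delta}{\lambda_1}. \tag{16}$$

At $k=6K$ the error has been halved. The prescribed $O(\Lambda)$ runs therefore reach the required accuracy.

Let $h_k=F+\frac{\lambda_1}2\|\cdot-v^k\|^2$, and let $\rho_k$ be the distance from $v^k$ to its minimizer. Then $\rho_k\le\|w^{k+1}-v^k\|+\varepsilon_0/\lambda_1$, and $5K(\varepsilon_0/\lambda_1)^2\le\Delta/\lambda_1$. With (16) and $F\ge0$, this gives

$$\sum_k\rho_k^2\le\frac{49\Delta}{\lambda_1},\qquad\frac{\lambda_1}2\rho_k^2\le\min h_k\le h_k(w^{k+1})\le37\Gamma. \tag{17}$$

These bounds hold for all sub-problem solutions that meet the tolerance.

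**Inner runs.** Fix an outer sub-problem $h$. Consider an inner run that starts at distance $\rho$ from the minimizer $\bar w$ of $h$. In this part and the next, $k$ indexes the inner run. Lemma 8 with $k_0=0$ gives, for $k\ge1$,

$$h(w^k)-\min h\le\frac{6\lambda_2\rho^2}{(k+1)^2},\qquad\|z^k-\bar w\|\le\sqrt3\rho. \tag{18}$$

At $k=7J$, strong convexity yields $\|w^k-\bar w\|^2\le12\rho^2/49$. Each run thus halves the distance. By (17) and $\Delta\le\|\nabla F\|^2/(2\mu)$ at the start of the outer run, the initial distance is at most a polynomial multiple of the outer tolerance. Hence $O(\Lambda)$ inner runs suffice. All of them satisfy $\lambda_1\rho^2\le74\Gamma$.

Each $w^k$ is a convex combination of $z^0,\dots,z^k$, so $\|w^k-v^k\|\le2\sqrt3\tau_k\rho$. Let $g_k=h+\frac{\lambda_2}2\|\cdot-v^k\|^2$. Then $\min g_k\ge\min h$, and (18) gives

$$g_k(w^k)-\min h\le e_k:=\frac{30\lambda_2\rho^2}{k^2}\qquad(k\ge1). \tag{19}$$

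For $k=0$, the left side is at most $M\rho^2/2$.

**SVRG stages.** The definition of $J$ implies

$$N/N_0\le\lambda_2\le2\lambda_1+2N/N_0. \tag{20}$$

By Lemma 7, (8) and Lemma 3(c), a stage costs $\tilde O(n+N/\lambda_2)=\tilde O(N_0)$ in expectation, apart from its query.

The inner tolerance is at least $\lambda_1\lambda_2\rho/(2(7J)^2M)$. By Lemma 7 and Markov's inequality, the probability that more than $s$ stages are needed is at most $2^{-s}$ times a polynomial. In particular, every sub-problem is solved with probability one. No query costs more than $\tilde O(N)$, so for a suitable $s_0=O(\Lambda)$, all stages after the first $s_0$ contribute $\tilde O(1)$ in expectation.

It remains to bound the first $s_0$ queries. For $k=0$ they cost $\tilde O(N)$, including the query at the starting point of the run.

Let $k\ge1$. The starting point $w^k$ was the last point queried. For an upper bound, let all $s_0$ stages run regardless of the stopping test. By Lemma 7, (17) and (19), the starting point and every stage output $w$ satisfy

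$$\mathbb EF(w)\le37\Gamma+e_k,\qquad\mathbb E\|w-\arg\min g_k\|\le\sqrt{2e_k/\lambda_2}\le8\rho/k.$$

Consecutive query points are therefore at expected distance at most $16\rho/k$. By (20) and $\lambda_1\rho^2\le74\Gamma$,

$$\frac{N_0e_k}\Gamma=O\Big(N_0+\frac{N\rho^2}{k^2\Gamma}\Big).$$

Apply Jensen's inequality to the minimum in (6), and use $\min(1,s^2)\le s$ and $\beta\ge1$. Each query has expected cost

$$\tilde O\Big(N_0+N\sqrt{\beta/\Gamma}\,\rho/k\Big).$$

Summing over $k<7J$, an inner run has expected cost

$$\tilde O\Big(N+JN_0+N\sqrt{\beta/\Gamma}\,\rho\Big), \tag{21}$$

conditionally on everything that precedes it.

**Total cost.** An outer run has $5K$ sub-problems. By (17) and the Cauchy–Schwarz inequality, their initial distances satisfy

$$\sum_k\rho_k\le\sqrt{5K\cdot49\Gamma/\lambda_1}\le16\sqrt{\frac\Gamma{\mu K}}.$$

Summing (21), the outer run has expected cost

$$\tilde O\Big(KN+KJN_0+N\sqrt{\frac\beta{\mu K}}\Big).$$

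Since $K^3\ge\beta/\mu$, the last term is at most $KN$. Also $KJN_0\le KN+\sqrt{NN_0/\mu}$. As $K\le2(\beta/\mu)^{1/3}$ and $N_0\le rn$, the $O(\Lambda)$ outer runs together cost $\tilde O(W(\mu))$. ■
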